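# Adam Reaches the Exact Edge of Stability on Every Convex Quadratic When $1-\beta_2\le(1-\beta_1)^3/8$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full-batch Adam is observed to raise its preconditioned sharpness to the frozen stability threshold. With momentum, existing guarantees stop at a cutoff strictly below this threshold and cover only rank-one or diagonal Hessians. We remove both limitations when $1-\beta_2\le(1-\beta_1)^3/8$. On every convex quadratic whose minimizers are unstable for Adam, every trajectory either exceeds the threshold infinitely often or settles into a period-two oscillation exactly on it. The condition involves neither the dimension nor the Hessian. Explicit subcritical cycles show that it is optimal up to a constant factor for $\beta_1\ge0.9$. For rank-one and diagonal Hessians, a separate argument reaches the exact threshold at the default parameters $(0.9,0.999)$. In one dimension, we also show that the known uniformly supercritical trajectories start from a null set.

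## 1 Introduction

Adam [Kingma and Ba, 2015] combines momentum with a coordinatewise step size computed from past gradients. In full-batch training it tends to operate at the *edge of stability* (EoS): the largest eigenvalue of the preconditioned Hessian climbs to the value at which the iteration with a frozen preconditioner loses stability [Cohen et al., 2022]. We write $w_t$ for this eigenvalue, normalized so that the threshold is $2$.

Fong and Yang [2026a,b] proved that Adam produces such behavior even at constant curvature. For one-dimensional and rank-one quadratics with $0<\beta_1^2<\beta_2$, they obtain $\limsup_t w_t\ge\overline W$ with an explicit cutoff $\overline W$. This cutoff is below $2$ for every choice of parameters, and is about $1.991$ at $(\beta_1,\beta_2)=(0.9,0.999)$. Their theorem therefore allows Adam to remain uniformly inside the stable region forever. Does Adam with momentum actually reach the edge?

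We study this question for

$$f(x)=\tfrac12x^\top Hx,\qquad x\in\mathbb R^d,\quad H\succeq0, \tag{1}$$

and uncorrected Adam with gradients $g_t=Hx_t$:

$$m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}. \tag{2}$$

Vector operations are coordinatewise. We take $\beta_1,\beta_2\in[0,1)$, $\eta,\varepsilon>0$ and $v_0\ge0$. Provided $\varepsilon$ is small enough that $w_t>2$ is possible at all, our main result (Theorem 3.3) gives $\limsup_t w_t\ge2$ for every $H$ and every initial state whenever

$$1-\beta_2\le\frac{(1-\beta_1)^3}{8}. \tag{3}$$

This includes $\beta_2=0.999$ with any $\beta_1\le0.8$, and $\beta_2=0.9999$ with any $\beta_1\le0.9$.

The Lyapunov function of Fong and Yang is singular at $w=2$, and their argument uses the recursion for $v_t$ to limit how fast the step size can grow. We also use *when* it grows: only in coordinates where $g_t^2<v_t$. A potential on $v_t$ records this information. Adding it to a regularized energy gives a function that decreases on the whole closed region $w\le2$, even though the preconditioners need not commute with $H$.

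Three further results accompany the main theorem. For rank-one and diagonal Hessians, we raise the cutoff at the default parameters from $1.991$ to $2$ (Theorem 3.6). For $\beta_1\ge0.9$, we show that the constant $1/8$ in (3) cannot be replaced by $3$ (Proposition 3.7). In one dimension, we prove $\liminf_t w_t\le2$ for almost every initial state (Proposition 3.8). For general Hessians, the default pair lies between our sufficient condition and our counterexamples, and we leave that case open.

## 2 Mathematical formulation and the momentum-free case

### 2.1 The stability threshold

For a symmetric matrix $M$, write $M[y]:=y^\top My$. Define

$$c:=\frac{1-\beta_1}{1+\beta_1},\qquad P(v):=\frac{\operatorname{diag}(\sqrt v+\varepsilon)}{c\eta},\qquad P_t:=P(v_t),\qquad w_t:=\lambda_{\max}(P_t^{-1}H).$$

For $H\succ0$, the iteration with its second moment frozen at $v_t$ has spectral radius below one exactly when $w_t<2$ [Cohen et al., 2022; Fong and Yang, 2026a, Lemma B.2]. We will often use that $w_t\le2$ is equivalent to $P_t\succeq H/2$.

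The largest possible value of $w_t$, attained at $v_t=0$, is

$$w_{\max}:=c\eta L/\varepsilon,\qquad L:=\lambda_{\max}(H).$$

As in earlier work, the regime of interest is $w_{\max}>2$. If $g_t\to0$, then $w_t\to w_{\max}$. To prove $\limsup_tw_t\ge2$, it therefore suffices to show that $g_t\to0$ along any trajectory that eventually satisfies $w_t\le W<2$.

### 2.2 Illustrative example: $\beta_1=0$

Without momentum, the usual descent identity reads

$$f(x_{t+1})-f(x_t)=-(P_{t+1}-H/2)[x_{t+1}-x_t].$$

If $w_t\le W<2$ eventually, then $f(x_t)$, $g_t$ and $P_t$ are bounded and the steps are square summable. Hence $g_t\to0$.

Nothing is lost here, because the Lyapunov function $f$ does not involve the preconditioner. With momentum, the natural energy contains a kinetic term that depends on $P_t$, and each update of $P_t$ can inject energy. Near $w=2$ the frozen dynamics dissipates almost nothing along its alternating mode. An exact result thus needs a bound on the injected energy that vanishes on that mode.

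## 3 Analysis of Adam with momentum

The subcritical statements below are proved in Appendices B–D, and the supercritical statement in Appendix E.

**Normalized dynamics.** We use the vector version $h_t:=m_t/c+g_t$ of the momentum coordinate of Fong and Yang. Then

$$x_{t+1}=x_t-P_{t+1}^{-1}(g_t+\beta_1h_t),\qquad h_{t+1}=\beta_1h_t+g_t+g_{t+1}. \tag{4}$$

Each step is described by

$$\Delta_t:=x_{t+1}-x_t,\qquad s_t:=\tfrac12(g_t+g_{t+1}),\qquad j_t:=(P_{t+1}-H/2)\Delta_t.$$

Both $s_t$ and $j_t$ vanish for a period-two oscillation on the edge.

### 3.1 Subcritical analysis

Define the second-moment potential

$$\Phi(v):=c\eta\sum_{i=1}^d\int_0^{\sqrt{v_i}}\frac{\tau^2}{(\tau+\varepsilon)^2}\,d\tau.$$

It absorbs the effect of a preconditioner update on any vector $\phi$, up to an error that is quadratic in $\phi-g_t$.

**Lemma 3.1** (Cost of updating the preconditioner). *If $\beta_2>0$, then for every $\phi\in\mathbb R^d$,*

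$$(P_{t+1}^{-1}-P_t^{-1})[\phi]+\Phi(v_{t+1})-\Phi(v_t)\le\frac{1-\beta_2}{\beta_2}\,(P_t+P_{t+1})^{-1}[\phi-g_t].$$

Set

$$a:=\frac c4,\qquad k:=\frac{3c}4,\qquad b:=1+ck,\qquad \mu:=\frac{ak}{b}\in(0,1),$$

$$Z_t:=(1-c)h_t+ag_t,\qquad R_t:=\Big(P_t-\frac{1-\mu}{2}H\Big)^{-1}.$$

When $w_t\le2$, we have $P_t^{-1}\preceq R_t\preceq\mu^{-1}P_t^{-1}$. In particular, $R_t$ stays finite on the edge. Our Lyapunov function and its dissipation are

$$\Psi_t:=b\,f(x_t)+\frac14R_t[Z_t]+\frac{b^2}{4k^2}\Phi(v_t),$$

$$\mathcal D_t:=kR_{t+1}[s_t]+cR_{t+1}[j_t]+\frac a2\,j_t^\top R_{t+1}H\Delta_t.$$

**Proposition 3.2.** *Assume (3). If $w_t,w_{t+1}\le2$, then all three terms of $\mathcal D_t$ are nonnegative and*

$$0\le\Psi_{t+1}\le\Psi_t-\mathcal D_t/20.$$

Since the inequality holds on the edge itself, it determines the limit of every trajectory that stops crossing.

**Theorem 3.3** (Exact edge of stability). *Assume (3). For every $H\succeq0$ with $w_{\max}>2$ and every initial state,*

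$$\limsup_{t\to\infty}w_t\ge2.$$

*More precisely, one of the following holds.*

1. *$w_t>2$ for infinitely many $t$.*
2. *$w_t\to2$, $v_t\to v^\star$ and $(-1)^t(g_t,m_t)\to(g^\star,-cg^\star)$. Here $(g^\star)^2=v^\star\ne0$, and $v^\star$ is the unique solution of*
$$\min_{v\ge0}\ \Phi(v)\quad\text{subject to}\quad P(v)\succeq H/2. \tag{5}$$

The second alternative is restrictive. For example, it is impossible when $d\ge3$ is odd and $H=L(I-\theta\mathbf 1\mathbf 1^\top/d)$ with $0<\theta\le1$ (Appendix B.3). On these objectives every trajectory is strictly supercritical infinitely often.

The approach to the edge can be quantified. Let

$$Y_t:=c\eta\sum_i\frac{v_{t,i}}{\sqrt{v_{t,i}}+\varepsilon},\qquad Y_*:=\frac{(c\eta)^2L}{2}\Big(1-\frac2{w_{\max}}\Big)^2.$$

**Corollary 3.4** (Finite passage to any level below the edge). *Under the hypotheses of Theorem 3.3, if $w_t\le W<2$ for $T\le t\le T+N$, then*

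$$N\le\frac2{Y_*}\left[\frac{Y_T}{1-\beta_2}+\Big(\frac{107}{c}+\frac{30c}{2-W}\Big)\Psi_T\right].$$

**Corollary 3.5** (Bias correction). *Under the same hypotheses, $\limsup_tw_t\ge2$ also holds for standard bias-corrected Adam with $m_0=v_0=0$.*

#### 3.1.1 The default parameters

The pair $(0.9,0.999)$ misses (3) by a factor of eight. For the Hessians studied by Fong and Yang, the dynamics reduces to a scalar oscillator. Comparing its successive peaks closes the gap in this case too.

**Theorem 3.6** (Exact edge at the default parameters). *Let $\beta_1=0.9$, $\beta_2\ge0.999$ and $w_{\max}>2$. Suppose that $H$ is diagonal, or that $H$ has rank one and $m_0\in\operatorname{range}H$. Then every trajectory of (2) satisfies $\limsup_tw_t\ge2$.*

#### 3.1.2 Subcritical cycles and the cubic condition

The subcritical four-cycles of Fong and Yang [2026a, Proposition 3.3] are stated for $\varepsilon=0$ and $\beta_2\le\beta_1^2$. In rank two, cycles persist with $\varepsilon>0$ and with $\beta_2$ much closer to one.

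**Proposition 3.7** (Rotating subcritical cycles). *Let $\beta_1\ge0.9$ and $\beta_1^2\le\beta_2\le1-3(1-\beta_1)^3$. For all $\eta,\varepsilon>0$ there are a dimension $d$, a rank-two $H\succeq0$ with $w_{\max}>2$, and a trajectory on which $(g_t,m_t,v_t)$ is periodic and $w_t$ is constant, with*

$$w_t\le2-\frac{1-\beta_2}{140(1-\beta_1)}.$$

Thus the exponent in (3) cannot be lowered. At $\beta_1=0.9$, the conclusion of Theorem 3.3 holds for $\beta_2\ge0.999875$ and fails for $0.81\le\beta_2\le0.997$.

### 3.2 Supercritical analysis

On $f(x)=x^2/2$, Fong and Yang [2026a, Proposition 3.6] construct trajectories that converge while staying uniformly above the edge. We show that a random initial state with a density almost surely avoids this behavior.

**Proposition 3.8** (Supercritical exceptions are null). *Let $f(x)=x^2/2$, $0<\beta_1,\beta_2<1$ and $w_{\max}>2$. The initial states $(x_0,m_0,v_0)$ for which $\liminf_tw_t>2$ form a Lebesgue null set.*

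Together with Theorems 3.3 and 3.6, this gives a two-sided statement with no cutoff and no alignment assumption.

**Corollary 3.9.** *In the setting of Proposition 3.8, assume (3) or $(\beta_1,\beta_2)=(0.9,0.999)$. For almost every initial state,*

$$\liminf_{t\to\infty}w_t\le2\le\limsup_{t\to\infty}w_t.$$

## 4 Conclusion

When the second-moment memory is at least of the order of the cube of the momentum memory, Adam's feedback carries the sharpness all the way to the frozen threshold on every convex quadratic with $w_{\max}>2$. With shorter memory, preconditioner updates can sustain an oscillation strictly inside the stable region. For $\beta_1\ge0.9$, the best constant in (3) lies between $1/8$ and $3$. Determining it, and in particular settling the default parameters for general Hessians, remains open.

## A Related Work

**Edge of stability.** Cohen et al. [2021, 2022] documented the phenomenon for gradient descent and for adaptive methods. Damian et al. [2023] explain the gradient-descent case through third derivatives of the loss, which vanish in our setting. Central flows [Cohen et al., 2024] and rod flows [Regis and Chewi, 2026] model the oscillating regime in continuous time. The stationary preconditioner of the RMSProp central flow solves a semidefinite program. At a minimizer, that program minimizes the trace subject to stability, which is the $\varepsilon=0$ form of (5).

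**Adam and RMSProp on quadratics.** Bock and Weiß [2019] exhibited limit cycles of Adam, and Bai et al. [2026] analyzed threshold crossing without momentum. Loh et al. [2026] prove global trapping for RMSProp with an energy that adds a multiple of $\|\sqrt v\|_1$ to the loss. Our $\Phi$ reduces to such a term at $\varepsilon=0$. Its role here is the cancellation in Lemma 3.1.

**Adam at the edge of stability.** The closest work is Fong and Yang [2026a, Proposition 3.1 and Corollary 3.2; 2026b, Theorem 3.3]. Their cutoff satisfies

$$2-\overline W=\frac{\beta_1(1-2/w_{\max})}{1-\beta_1}(1-\beta_2)+O\big((1-\beta_2)^2\big).$$

We take from them the normalization, the coordinate $h_t$, and the idea of an energy weighted by the current preconditioner. The energy in Appendix C is a truncated variant of theirs. Their revised paper also studies the curvature along the preconditioned gradient, on diagonal quadratics and, without momentum, on general objectives. That quantity coincides with the sharpness in rank one, and we make no claim about it in higher rank. Tang et al. [2026] found numerically that, in one dimension, repeated crossings occur mainly below the curve $1-\beta_2\approx15.6(1-\beta_1)^{3.07}$. Theorem 3.3 and Proposition 3.7 establish a cubic law for the worst case over convex quadratics.

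**Techniques.** Appendix C uses discrete Sturm comparison. The cycles in Appendix D are in the spirit of the roots-of-unity cycles of Goujaud et al. [2023] for the heavy-ball method. Appendix E follows the stable-manifold approach of Lee et al. [2016], with an invariant cone in place of smoothness. Loh et al. [2026] use a related cone to prove instability for RMSProp.

## B Proofs for general Hessians in the subcritical stage

Throughout this appendix, $\lambda:=(1-\beta_2)/\beta_2$.

### B.1 Proof of Lemma 3.1

Both sides are sums over coordinates. Fix one coordinate and write $r=\sqrt{v_t}$, $r_+=\sqrt{v_{t+1}}$ and $g=g_t$. After division by $c\eta$, the claim is

$$\int_r^{r_+}\frac{\tau^2-\phi^2}{(\tau+\varepsilon)^2}\,d\tau\le\frac{\lambda(\phi-g)^2}{r+r_++2\varepsilon}. \tag{6}$$

We may assume $r\ne r_+$. The recursion gives $r_+^2-r^2=\lambda(g^2-r_+^2)$. For $\tau$ between $r$ and $r_+$, the number $r_+^2$ lies between $\tau^2$ and $g^2$. Hence $r_+^2-r^2=\lambda\vartheta(g^2-\tau^2)$ for some $\vartheta\in[0,1]$. The identity

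$$(g^2-\tau^2)(\tau^2-\phi^2)=\tau^2(\phi-g)^2-(\tau^2-\phi g)^2$$

then gives $(r_+^2-r^2)(\tau^2-\phi^2)\le\lambda\tau^2(\phi-g)^2$.

Consequently, the left side of (6) is at most $\lambda(\phi-g)^2/(r+r_+)$ times the average of $\tau^2/(\tau+\varepsilon)^2$ between $r$ and $r_+$. This integrand is at most the concave function $\tau/(\tau+\varepsilon)$. By Jensen's inequality, its average is at most $(r+r_+)/(r+r_++2\varepsilon)$. ∎

### B.2 Proof of Proposition 3.2

Write $P=P_{t+1}$ and $R=R_{t+1}$, and drop the index from $s_t,j_t,\Delta_t$.

**The frozen step.** By (4),

$$g_t=s-\tfrac12H\Delta,\qquad g_{t+1}=s+\tfrac12H\Delta,\qquad \beta_1h_t=-s-j,\qquad h_{t+1}=s-j.$$

Since $1-c=(1+c)\beta_1$ and $a+k=c$,

$$-Z_t=(1+k)s+(1+c)j+\tfrac a2H\Delta,\qquad Z_{t+1}=(1-k)s-(1-c)j+\tfrac a2H\Delta. \tag{7}$$

Taking a difference of squares gives

$$\begin{aligned}
\tfrac14\big(R[Z_t]-R[Z_{t+1}]\big)&=(ks+j)^\top R\big(s+cj+\tfrac a2H\Delta\big)\\
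&=\mathcal D_t+b\,s^\top R\big(j+\tfrac\mu2H\Delta\big).
\end{aligned}$$

Now $R(j+\frac\mu2H\Delta)=\Delta$ and $s^\top\Delta=f(x_{t+1})-f(x_t)$. Therefore

$$\Psi_{t+1}-\Psi_t=-\mathcal D_t+\tfrac14(R-R_t)[Z_t]+\frac{b^2}{4k^2}\big(\Phi(v_{t+1})-\Phi(v_t)\big). \tag{8}$$

**The preconditioner update.** Put $K=\frac{1-\mu}2H$, $\xi=RZ_t$ and $\zeta=P\xi=Z_t+K\xi$. Then $R[Z_t]=P^{-1}[\zeta]-K[\xi]$. Using $K[y]\ge2y^\top K\xi-K[\xi]$, we also have

$$R_t[Z_t]=\max_y\big\{2y^\top Z_t-P_t[y]+K[y]\big\}\ge P_t^{-1}[\zeta]-K[\xi].$$

Hence $(R-R_t)[Z_t]\le(P^{-1}-P_t^{-1})[\zeta]$. Apply Lemma 3.1 with $\phi=(k/b)\zeta$ and use $P_t\succeq H/2$. Equation (8) becomes

$$\Psi_{t+1}-\Psi_t\le-\mathcal D_t+\frac{\lambda b^2}{4k^2}(P+H/2)^{-1}[e],\qquad e:=\frac kbPRZ_t-g_t. \tag{9}$$

**Comparison with the dissipation.** The only matrices left in (9) are $P$ and $H$. Multiply $\Delta$ by $P^{1/2}$, multiply $s,j,g_t,Z_t,e$ by $P^{-1/2}$, and expand in an orthonormal eigenbasis of $P^{-1/2}HP^{-1/2}$. Both terms on the right of (9) split into sums over modes.

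Consider a mode with eigenvalue $2\sigma$, where $\sigma\in[0,1]$. Set $\bar\sigma=1-\sigma$ and $\rho=\bar\sigma+\mu\sigma$. In this mode $R=1/\rho$, $j=\bar\sigma\Delta$ and $g_t=s-\sigma\Delta$. Its contribution $D$ to $\mathcal D_t$ satisfies

$$\rho D=ks^2+c\bar\sigma^2\Delta^2+a\sigma\bar\sigma\Delta^2. \tag{10}$$

This proves the nonnegativity claim. By (7) and $b\rho=b\bar\sigma+ak\sigma$,

$$-b\rho e=\big[(b+k+k^2)\bar\sigma+k(1+c)\sigma\big]s+k(1+c)\bar\sigma^2\Delta-(1-k-ak)\sigma\bar\sigma\Delta.$$

Cauchy–Schwarz against the three terms of (10) gives

$$k(b\rho e)^2\le\big(T_1\bar\sigma^2+2T_2\bar\sigma\sigma+2\mu T_3\sigma^2\big)\rho D, \tag{11}$$

where

$$\begin{aligned}
T_1&=(b+k+k^2)^2+\tfrac34k^2(1+c)^2&&\le1+1.5c+8.57c^2,\\
T_2&=(b+k+k^2)k(1+c)+\tfrac32(1-k-ak)^2&&\le1.5+0.75c+3.85c^2,\\
T_3&=\tfrac32b(1+c)^2&&\le1.5+3c+6c^2.
\end{aligned}$$

These bounds use $b+k+k^2=1+\frac34c+\frac{21}{16}c^2$, $0\le1-k-ak\le1$ and $c^4\le c^3\le c^2$. For $0<c\le1$, each bound is at most $T_*:=\frac85(1+3c+3c^2)$. The bracket in (11) is therefore at most

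$$T_*(\bar\sigma+\mu\sigma)(\bar\sigma+2\sigma)=T_*\rho(1+\sigma).$$

Since $(1-\beta_1)/2=c/(1+c)$, condition (3) says that $\lambda\le c^3/(1+3c+3c^2)$. Thus

$$\frac{\lambda b^2}{4k^2}\,\frac{e^2}{1+\sigma}\le\frac{\lambda T_*}{4k^3}D\le\frac{128}{135}D\le\frac{19}{20}D.$$

Summing over modes in (9) completes the proof. ∎

### B.3 Proof of Theorem 3.3

Suppose that $w_t\le2$ for all large $t$. By Proposition 3.2, $\Psi_t$ is bounded and $\sum_t\mathcal D_t<\infty$. Since $\Phi$ is coercive, $v_t$ is bounded. By (2), so are $g_t$, $m_t$ and $\Delta_t$. The matrices $R_t\succeq P_t^{-1}$ are then uniformly positive definite, so $s_t\to0$ and $j_t\to0$.

It follows that $g_t^2-g_{t+1}^2\to0$. The recursion

$$v_{t+1}-g_{t+1}^2=\beta_2(v_t-g_t^2)+g_t^2-g_{t+1}^2$$

gives $v_t-g_t^2\to0$. Every limit point $(g,v,\Delta)$ of $(g_t,v_{t+1},\Delta_t)$ therefore satisfies

$$v=g^2,\qquad P(v)\succeq H/2,\qquad P(v)\Delta=\tfrac12H\Delta=-g. \tag{12}$$

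Because $w_{\max}>2$, the point $v=0$ violates the middle condition. Hence $\Delta\ne0$ and $\lambda_{\max}(P(v)^{-1}H)=2$.

Regard $\Phi$ as a function of the diagonal entries $p_i$ of $P(v)$. It is strictly convex in these variables, and at a point satisfying (12),

$$\frac{\partial\Phi}{\partial p_i}=\frac{v_i}{p_i^2}=\Delta_i^2.$$

For any other $v'$ that is feasible in (5),

$$\Phi(v')-\Phi(v)>\big(P(v')-P(v)\big)[\Delta]=\big(P(v')-H/2\big)[\Delta]\ge0.$$

So every limit point of $v_t$ is the unique minimizer $v^\star$. This proves $v_t\to v^\star$ and $w_t\to2$.

The bounded sequence $(-1)^tg_t$ has finitely many limit points, and its increments tend to zero. It therefore converges to some $g^\star$. The momentum recursion then gives $(-1)^tm_t\to-cg^\star$. ∎

For the example following the theorem, uniqueness and permutation symmetry force $P(v^\star)=(L/2)I$. By (12), the entries of $\Delta$ have a common nonzero modulus and sum to zero. This is impossible for odd $d$.

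### B.4 Proof of Corollary 3.4

In each mode of Appendix B.2 we now have $\bar\sigma\ge(2-W)/2$. By (10) and Cauchy–Schwarz,

$$(s-\sigma\Delta)^2\le\Big(\frac1k+\frac{\sigma}{a\bar\sigma}\Big)\rho D\le\Big(\frac1k+\frac1a+\frac k{\bar\sigma}\Big)D.$$

Summing over modes gives

$$P_{t+1}^{-1}[g_t]\le\Big(\frac{16}{3c}+\frac{3c}{2(2-W)}\Big)\mathcal D_t. \tag{13}$$

Since $P_{t+1}\succeq\sqrt{\beta_2}P_t$, the second-moment recursion yields

$$(1-\beta_2)P_{t+1}^{-1}[g_t]\ge Y_{t+1}-\sqrt{\beta_2}\,Y_t.$$

Moreover, $w_t\le2$ forces $\max_i(\sqrt{v_{t,i}}+\varepsilon)\ge c\eta L/2$, and hence $Y_t\ge Y_*$. Summing over $T\le t<T+N$, we obtain

$$(1-\sqrt{\beta_2})NY_*\le Y_T+(1-\beta_2)\sum_tP_{t+1}^{-1}[g_t].$$

Now use (13), $\sum_t\mathcal D_t\le20\Psi_T$ and $1-\sqrt{\beta_2}\ge(1-\beta_2)/2$. ∎

### B.5 Proof of Corollary 3.5

Condition (3) implies $\beta_2>\beta_1$. With zero initial moments, Cauchy–Schwarz gives $|m_{t,i}|\le C\sqrt{v_{t,i}}$, so the uncorrected step from each state of the trajectory is uniformly bounded. Bias correction multiplies each coordinate of that step, and also the sharpness, by $1+O(\beta_2^t)$.

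Suppose that $w_t\le W<2$ eventually. On the region $w\le2$ the matrices $R_t$ are uniformly bounded, so $\sqrt\Psi$ is uniformly Lipschitz in $x$ at fixed $(m,v)$. Evaluating $\mathcal D_t$ on the uncorrected step from the current state, we get

$$\sqrt{\Psi_{t+1}}\le\sqrt{\Psi_t-\mathcal D_t/20}+O(\beta_2^t).$$

Thus $\Psi_t$ and $v_t$ are bounded and $\sum_t\mathcal D_t<\infty$. By (13), $g_t\to0$, which contradicts $w_{\max}>2$. ∎

## C Proofs for the default parameters

Auxiliary notation in Appendices C–E is local to each appendix. Here $\alpha:=0.00191$.

### C.1 A comparison sequence

**Lemma C.1.** *Let $\vartheta\in[4,5)$, let $j_0\le0$ be an integer, and put $k_j=\alpha\max\{j+\vartheta,0\}$. Define*

$$\chi_{j_0}=\chi_{j_0+1}=1,\qquad \chi_{j+1}=(1.9-k_j)\chi_j-0.9\chi_{j-1}\quad(j>j_0).$$

*Let $N$ be the first index with $\chi_{N+1}\le0$. Then $8\le N\le15$ and $J:=0.9\chi_N-\chi_{N+1}<0.098$.*

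*Proof.* The differences $S_j=\chi_j-\chi_{j+1}$ satisfy $S_j=0.9S_{j-1}+k_j\chi_j$. Up to index $N$ we therefore have $S_j\ge0$ and $0<\chi_j\le1$. Since $k_j\le\alpha\max\{j+5,0\}$, the sum of the $S_j$ over $j\le\min\{7,N\}$ is at most $\alpha\binom{14}3<1$. Hence $N\ge8$.

The ratios $r_j=S_j/\chi_j$ satisfy

$$r_j=\frac{0.9\,r_{j-1}}{1-r_{j-1}}+k_j,\qquad r_0\ge0,\qquad k_j\ge0.0019(j+4).$$

If $N\ge15$, rounding down at each step gives the following lower bounds for $r_1,\dots,r_{15}$:

$$.009,\ .019,\ .030,\ .043,\ .057,\ .073,\ .091,\ .112,\ .138,\ .170,\ .212,\ .272,\ .368,\ .558,\ 1.17.$$

The last bound gives $\chi_{16}<0$. Hence $N\le15$.

Next, $F_j:=\chi_j^2-\chi_{j+1}\chi_{j-1}$ satisfies

$$F_{j_0+1}=k_{j_0+1},\qquad F_{j+1}=0.9F_j+(k_{j+1}-k_j)\chi_j\chi_{j+1}.$$

By induction $F_1\le k_1\le6\alpha$, and so

$$0.9F_N\le\alpha\Big(6\cdot0.9^N+\sum_{i=1}^{N-1}0.9^i\chi_{N-i}\chi_{N-i+1}\Big). \tag{14}$$

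Put $z=S_N/J\in[1,10/9]$. The recurrence at index $N$, together with $k_N\le20\alpha$ and $S_NJ\ge3.6\,\chi_N|\chi_{N+1}|$, gives

$$0.9F_N=S_NJ-k_N\chi_N|\chi_{N+1}|\ge0.989\,zJ^2.$$

Let $y_i=0.9^{-i}z$. From $S_{N-l}\le0.9^{-l}S_N$ we obtain $\chi_{N-i}\le10J(y_i-1)$.

Suppose that $M:=J/0.098\ge1$. In (14), use $\chi_{N-i}\le M(y_i-1)$ for $i\le6$ and $\chi_{N-i}\le M$ for $i\ge7$. After division by $z$,

$$0.989J^2\le\alpha M^2\left[\sum_{i=1}^6\frac{(y_i-1)(y_{i-1}-1)}{y_i}+\frac{y_6-1}{y_7}+\sum_{i=8}^{N-1}\frac1{y_i}+\frac6{y_N}\right].$$

The bracket equals

$$z\sum_{i=0}^50.9^{-i}-10.5+\frac{9-2\cdot0.9^7-4\cdot0.9^N}{z}\le7.94z+\frac{7.22}z-10.5\le4.83.$$

Hence $0.989\le4.83\alpha/0.098^2<0.961$, a contradiction. ∎

### C.2 Proof of Theorem 3.6

For diagonal $H$, a coordinate of largest curvature evolves on its own, and its normalized curvature is at most $w_t$. It therefore suffices to treat $H=qq^\top$ with $m_0\in\operatorname{span}q$. Suppose, after shifting time, that $w_t\le W<2$ for all $t$. We show that $g_t\to0$.

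**Scalar reduction.** Write

$$m_t=(-1)^tc\,u_tq,\qquad X_t=(-1)^{t+1}q^\top x_t,\qquad U_t=\frac{u_{t+1}-u_t}{1.9},\qquad \kappa_t=1.9(2-w_t).$$

Since $w_t=P_t^{-1}[q]$, the iteration gives

$$u_{t+1}=(1.9-\kappa_t)u_t-0.9u_{t-1}, \tag{15}$$

$$X_t=u_t+U_t,\qquad X_{t-1}=u_t-0.9U_{t-1},\qquad U_t=0.9U_{t-1}-(2-w_t)u_t. \tag{16}$$

From $w_t\ge\sqrt{0.999}\,w_{t+1}$ we get $\kappa_{t+1}\ge\kappa_t-\alpha$.

**A truncated energy.** Let $\theta(w)=w/(2-w)$, $\Theta_t=\theta(\min\{w_t,1.995\})$ and $E_t=X_t^2+\Theta_tU_t^2$. Then

$$\frac{\Theta_t}{\Theta_{t-1}}\le\frac{2/\sqrt{0.999}-1.995}{0.005}<1.21,\qquad u_t^2\le(1+\Theta_t^{-1})E_t=\frac{2E_t}{\min\{w_t,1.995\}}. \tag{17}$$

By (16),

$$X_t^2-X_{t-1}^2=w_tu_t\big(1.8U_{t-1}-(2-w_t)u_t\big)=\theta(w_t)\big(0.81U_{t-1}^2-U_t^2\big).$$

It follows that

$$E_t=X_{t-1}^2+0.81\Theta_tU_{t-1}^2+\Big(1-\frac{\Theta_t}{\theta(w_t)}\Big)(X_t^2-X_{t-1}^2).$$

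Call $t$ a *gain time* if $w_t>1.995$ and $|X_t|>|X_{t-1}|$. At a gain time, $\kappa_t<5\alpha$ and $u_tU_{t-1}>0$. At every other time,

$$E_t\le E_{t-1}-0.01\,\Theta_{t-1}U_{t-1}^2. \tag{18}$$

**Two simple cases.** Suppose there are finitely many gain times. Then $X_t$ and $v_t$ are bounded, so $\Theta_t$ is bounded away from zero. By (18), $U_t\to0$, and (16) gives $u_t\to0$ and $X_t\to0$.

Suppose instead that $u_t$ eventually has one sign, say $u_t\ge0$. The quantity $I_t=u_t-0.9u_{t-1}$ satisfies $I_{t+1}=I_t-\kappa_tu_t$, so it is eventually nonincreasing. From then on it must stay nonnegative, since otherwise $u_t$ would become negative. Hence $\sum_t\kappa_tu_t<\infty$, and again $X_t\to0$.

**Successive peaks.** In the remaining case there are infinitely many gain times and sign changes. Divide time into *lobes*, the maximal intervals on which $u_t$ has one strict sign. By (15), any zero separates opposite signs, and we attach it to the preceding lobe. We discard the first lobe.

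By (16), $|u_t|$ increases strictly on each lobe up to a *peak* time $p$ and is nonincreasing afterwards. Any gain time of the lobe occurs at or before $p$.

Consider a lobe starting at $t_0$, positive without loss of generality. At its peak $-(2-w_p)u_p\le U_p\le0$, so

$$E_p\le(u_p+U_p)^2+\theta(w_p)U_p^2=u_p^2+2U_p\Big(u_p+\frac{U_p}{2-w_p}\Big)\le u_p^2. \tag{19}$$

Let the preceding lobe start at $t_0'$ and peak at $p'$. We claim that if the current lobe contains a gain time, then

$$u_p^2\le0.98E_{p'}. \tag{20}$$

The gain time implies $\kappa_{t_0}-\alpha(p-t_0)<5\alpha$. Write the left side as $\alpha(j_0+\vartheta)$ with an integer $j_0\le0$ and $\vartheta\in[4,5)$, and take $k_j,\chi_j,N,J$ from Lemma C.1. Set $t(j)=p+j_0-j$, so that

$$k_j=\max\{\kappa_{t_0}-\alpha(t(j)-t_0),\,0\}.$$

Then $\kappa_{t(j)}\ge k_j$ when $t(j)\ge t_0$, and $\kappa_{t(j)}\le k_j$ when $t(j)<t_0$. The Wronskian

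$$\Lambda_j:=\chi_{j+1}u_{t(j)}-0.9\chi_ju_{t(j)-1}$$

satisfies $\Lambda_{j_0}\ge0.1u_p>0$. For $j_0<j\le N$ with $t(j)\ge t_0'$, it also satisfies

$$\Lambda_j-\Lambda_{j-1}=(\kappa_{t(j)}-k_j)\chi_ju_{t(j)}\ge0.$$

If $t(j)=t_0'$ for some $j<N$, then $u_{t_0'}<0\le u_{t_0'-1}$ would give $\Lambda_j<0$. Hence $t(N)\ge t_0'$, and

$$0.1u_p\le\Lambda_N\le J\max\{-u_{t(N)},-u_{t(N)-1}\}.$$

So $u_p\le0.98|u_{t'}|$ for some $t'\ge t(N+1)$ in the preceding lobe. Replacing $t'$ by $\max\{t',p'\}$ preserves this inequality. We then have $\kappa_{t'}\le k_{N+1}\le21\alpha$, which gives $w_{t'}>1.97$. Also $E_{t'}\le E_{p'}$ by (18). Now (17) yields

$$u_p^2\le0.98^2\cdot\frac2{1.97}E_{p'}\le0.98E_{p'},$$

proving (20).

By (18)–(20), the peak energies never increase, and they shrink by a factor $0.98$ infinitely often. They therefore tend to zero.

Finally, $X_t^2\le E_{p'}$ throughout the current lobe. If the lobe has no gain time, this follows from (18). Otherwise it follows from (18)–(20) for $t\ge p$. For $t<p$ it follows from (20), because $X_t$ is a convex combination of $u_t$ and $u_{t+1}$. Thus $X_t\to0$. ∎

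## D Proof of Proposition 3.7

**Parameters.** Let $c_2=(1-\beta_2)/(1+\beta_2)$. The hypotheses give $c\le1/19$ and $10.288c^3\le c_2\le2c$. Choose $\omega\in\pi\mathbb Q\cap(0,\pi/2)$ such that $T=\tan(\omega/2)$ satisfies

$$8.4\le\frac{c_2}{cT^2}\le8.5.$$

Then $T\ge1.1c$ and $T^2\le0.24$. Define acute angles $\xi,\chi$ by

$$\tan\xi=cT,\qquad \cot\chi=c_2\cot\omega\le4.25cT\le0.11.$$

The responses of the two moving averages will be

$$M=\frac{1+\beta_1}{1+\beta_1e^{-i\omega}}=\frac{e^{i\omega/2}}{\cos(\omega/2)(1+icT)},\qquad \frac{1-\beta_2}{1-\beta_2e^{-2i\omega}}=Ge^{i(\omega-\chi)},$$

where $G=c_2\sin\chi/\sin\omega\le0.14$.

**The orbit.** Choose $d$ divisible by $4$ with $d\omega/\pi\in\mathbb Z$, and identify $\mathbb R^2$ with $\mathbb C$. For $\ell,r>0$ to be fixed later, define $B:\mathbb R^2\to\mathbb R^d$ by

$$(By)_l=\sqrt\ell\,\operatorname{Re}(e^{-i\varphi_l}y),\qquad 2\varphi_l=\omega-\chi+2\pi l/d,$$

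and set $H=BB^\top$. We seek a trajectory with

$$B^\top x_t=y_t:=r\sqrt{2/\ell}\,(-e^{i\omega})^t.$$

For $g_t=By_t$, the moment recursions have the periodic solutions

$$m_{t+1}=cB(My_t),\qquad v_{t+1,l}=r^2\big(1+G\cos(2\omega t-2\pi l/d)\big).$$

At every $t$, the angles in this formula run through all multiples $\vartheta$ of $2\pi/d$. With sums taken over these angles, put

$$a_\vartheta=\frac{c\eta}{r\sqrt{1+G\cos\vartheta}+\varepsilon},\qquad A=\frac\ell2\sum a_\vartheta,\qquad \tau=-\frac{\sum a_\vartheta\cos\vartheta}{\sum a_\vartheta}.$$

The orthogonal projection onto the line through $e^{i\varphi}$ is $z\mapsto(z+e^{2i\varphi}\bar z)/2$. Hence

$$B^\top P_{t+1}^{-1}Bz=A\big(z-\tau e^{i(\omega-\chi+2\omega t)}\bar z\big).$$

This operator has eigenvalues $A(1\pm\tau)$. The position update requires $y_t-y_{t+1}=B^\top P_{t+1}^{-1}B(My_t)$, which reduces to

$$A\big(1-\tau e^{i(2\xi-\chi)}\big)=\frac{2(1+icT)}{1+T^2}.$$

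Its solution is

$$\tau_*=\frac{\sin\xi}{\sin(\chi-\xi)},\qquad A_*=\frac{2\sin(\chi-\xi)}{(1+T^2)\cos\xi\,\sin(\chi-2\xi)}>0.$$

**Solvability.** Our parameter bounds give

$$\frac{\tau_*}G=\frac{2cT^2}{c_2}\cdot\frac{1+\cot^2\chi}{(1+T^2)(1-cT\cot\chi)}\in(0.18,\,0.25).$$

The quantity $\tau$ is continuous in $r$, is independent of $\ell$, and tends to zero as $r\to0$.

To bound its limit as $r\to\infty$, pair $\vartheta$ with $\vartheta+\pi$ and put $x=G|\cos\vartheta|$. In this limit, the difference of the two weights divided by their sum is $x/(1+\sqrt{1-x^2})\ge x/2$. Their sum is proportional to $(1-x)^{-1/2}+(1+x)^{-1/2}$, which increases with $\cos^2\vartheta$. Since $\cos^2\vartheta$ has mean $1/2$, Chebyshev's sum inequality gives $\lim_{r\to\infty}\tau\ge G/4$.

We can therefore choose $r$ with $\tau=\tau_*$, and then $\ell$ with $A=A_*$. As $B^\top$ is onto, some $x_0$ satisfies $B^\top x_0=y_0$. This produces the orbit.

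**Its sharpness.** Along the orbit, $w_t$ equals

$$w=A_*(1+\tau_*)=\frac{2(1+c^2T^2)}{1+(1-Q)T^2},\qquad Q:=\frac cT(1+T^2)\cot\frac\chi2.$$

We have $\cot(\chi/2)\le1+4.5cT$. If $T\le0.15$, then $c/T\le1/1.1$ gives $Q\le0.963$. If $T\ge0.15$, then $c\le1/19$ gives $Q\le0.5$. Since $c^2<0.003$,

$$2-w\ge0.066\,T^2\ge\frac{1-\beta_2}{140(1-\beta_1)}.$$

It remains to check that $w_{\max}>2$. Let $r_\pm=r\sqrt{1\pm G}$. The same pairing gives

$$\tau_*\le\frac{r_+-r_-}{2\varepsilon}\le\frac{r_-G}{2\varepsilon(1-G)},$$

so $r_-/\varepsilon>0.3$. Also $w\ge2/(1+T^2)>1.6$. Therefore $w_{\max}\ge(1+r_-/\varepsilon)w>2$. ∎

## E Proof of Proposition 3.8

Here $z_t=(x_t,h_t)^\top$ satisfies $z_{t+1}=A(w_{t+1})z_t$, where

$$A(w)=\begin{pmatrix}1-w&-\beta_1w\\2-w&\beta_1(1-w)\end{pmatrix}.$$

Lemma 3.4 of Fong and Yang [2026a] states the following for $w_{t+1}>2$.

- If $x_th_t>0$, then $x_{t+1}h_{t+1}>0$ and $|x_{t+1}|>(w_{t+1}-1)|x_t|$.
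- If $x_th_t<0$ and $x_{t+1}h_{t+1}<0$, then $|x_{t+1}|<|x_t|/(w_{t+1}-1)$.

In addition, a nonzero $z_t$ with $x_th_t=0$ has $x_{t+1}h_{t+1}>0$, because all entries of $A(w_{t+1})$ are negative.

If $\liminf_tw_t>2$, then $v_t$ and hence $x_t$ are bounded. So eventually either $z_t=0$, or $x_th_t<0$ at every step. In both cases the full state converges to the origin. It thus suffices to show that the basin of the origin is null.

The matrix $A_*=A(w_{\max})$ has eigenvalues $\lambda_u<-1$ and $\beta_1/\lambda_u\in(-1,0)$. Work in the coordinates $(z,r)$ with $r=\sqrt v$. For two orbits that stay in the closed ball of radius $\varrho$ about the origin, the differences satisfy

$$|\delta r_{t+1}|\le|\delta r_t|+|\delta x_t|,\qquad \delta z_{t+1}=A_*\delta z_t+O\big(\varrho(|\delta z_t|+|\delta r_t|)\big).$$

Let $\delta_u,\delta_s$ be the coordinates of $\delta z$ in a basis of unit eigenvectors of $A_*$. Fix $\Lambda\in(1,|\lambda_u|)$ and $K$ with $K+2\le\Lambda K$. For small $\varrho$, these estimates preserve the cone

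$$|\delta_s|\le|\delta_u|,\qquad|\delta r|\le K|\delta_u|,$$

and multiply $|\delta_u|$ by at least $\Lambda$ at each step within it.

Two distinct states that differ only in the unstable coordinate therefore cannot both remain in the ball forever. The set $S$ of states that do remain is closed, and it meets each line in the unstable direction at most once. By Fubini's theorem, $S$ is null.

On $\{v>0\}$, the Adam map updates $(m,v)$ at fixed $x$ and then translates $x$ by a function of $(m,v)$. It is a diffeomorphism onto its image, with Jacobian determinant $\beta_1\beta_2$. Preimages of null sets are therefore null. Apart from the null set $\{v_0=0\}$, the basin of the origin lies in the countable union of the iterated preimages of $S$, and so it is null. ∎
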